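\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\NN}{\mathbb{N}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\textbf{Two-Round Semiquantitative Group Testing\\ with Saturation: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semiquantitative group testing (SQGT) with saturation, a test mixes an integer number of sample units from each subject and reports the number of defective units, capped at $\tau-1$. Cheraghchi, Gabrys and Milenkovic used expander graphs to show that two rounds of noiseless tests can find up to $d$ defectives among $n$ subjects, with a number of tests within a factor $\cO(\log\log\tau)$ of the counting bound. We give a short, self-contained proof of their theorem that needs neither expanders nor error correction. The proof also removes the $\log\log\tau$ factor: for all $1\leq d\leq n$ and $\tau\geq2$, two rounds meet the counting bound up to an absolute constant factor. Like the original argument, it is nonconstructive.
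\end{abstract}

\section{Introduction}

Group testing (GT) goes back to Dorfman~\cite{D43}, who observed that a few defective members of a large population can be found economically by testing mixtures of samples. A conventional test only reveals whether its mixture contains a defective, while a quantitative test counts the defectives~\cite{DH00}. Semiquantitative group testing (SQGT), due to Emad and Milenkovic~\cite{EM14,EM16}, covers the range between these two models. The count is observed through a quantizer, and different subjects may contribute different amounts of material to a test.

Gabrys et al.~\cite{acdc} applied SQGT to Covid-19 screening and gave adaptive SQGT (ASQGT) schemes whose worst-case guarantees rely on many rounds of testing. Cheraghchi, Gabrys and Milenkovic~\cite{CGM21} then showed that two rounds are nearly enough in the \emph{saturation model}, where the count is exact until it reaches $\tau-1$. Their main result~\cite[Theorem~9]{CGM21} states that for $\tau=(4\gamma)^\gamma$, with $\gamma$ a positive integer, up to $d$ defectives among $n$ subjects can be identified in two rounds with
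\begin{equation}\label{eq:old}
\cO\Big(\frac{d}{\gamma}\log\frac{n}{d}\Big)
\end{equation}
tests. Their proof starts from a bipartite expander and merges the rows of its adjacency matrix, using powers of $4\gamma$ as weights. It then bounds the number of errors caused by overflow, adds a second matrix to make these errors one-sided, and uses unique-neighbor expansion to show that few candidates survive despite the errors.

Here, we prove this theorem by a more direct route. We keep the idea from~\cite{CGM21} of merging several pools into one weighted test, but we choose the pools independently at random and simply discard overloaded tests. Overloading is so unlikely that it can be counted as one more way for a test to be useless, and a single union bound finishes the first round. The weights are chosen so that each test reveals its own overloading. Choosing them at random as well lets one test carry $\Theta(\log\tau)$ pools instead of $\gamma$. The resulting scheme is optimal up to a constant factor in the noiseless saturation model, for all $1\leq d\leq n$ and $\tau\geq2$. We are not aware of an earlier two-round scheme with this property.

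Section~\ref{sec:back} fixes the model and credits the standard ideas that we use. Section~\ref{sec:two} contains the entire proof.

\section{Notation, GT Background, and Bounds}\label{sec:back}

Vectors and matrices are set in boldface, $\log$ is the binary logarithm, and $\NN=\{0,1,2,\ldots\}$. For a vector $\bx$ over $\NN$, we write $|\bx|$ for the sum of its entries. All implied constants are absolute.

The integers $1\leq d\leq n$ and $\tau\geq2$ are known. The subjects are the elements of $[n]=\{1,\ldots,n\}$, and the defectives form an unknown set $I\subseteq[n]$ with $|I|\leq d$. As in~\cite{CGM21}, a test is a vector $\ba\in\NN^n$ that takes $a_i$ sample units from subject $i$, and its outcome is
\[
\min\Big\{\sum_{i\in I}a_i,\ \tau-1\Big\}.
\]
Lowering an entry larger than $\tau-1$ to $\tau-1$ changes no outcome, so the alphabet $\{0,\ldots,\tau-1\}$ always suffices. In a two-round scheme, the tests of the first round are fixed in advance, and those of the second round depend only on the outcomes of the first. The scheme has to recover every $I$ exactly.

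The number of possible sets $I$ is $N=\sum_{i=0}^{d}\binom{n}{i}$, and
\begin{equation}\label{eq:N}
2^d\leq N\leq (en/d)^d .
\end{equation}
Since each test has at most $\tau$ outcomes, any scheme needs at least $\lceil\log_\tau N\rceil$ tests in the worst case, however many rounds it uses. This is the \emph{counting bound} (cf.~\cite{acdc}).

In conventional GT, the counting bound is met up to a constant factor by first producing a list of $\cO(d)$ candidates that contains $I$, and then testing the candidates. This plan and its analysis by a union bound are well known; see De Bonis, G\k{a}sieniec and Vaccaro~\cite{BGV05}, Eppstein, Goodrich and Hirschberg~\cite{EGH07}, and the work on list-disjunct matrices~\cite{C13,INR10}. We follow the same plan. Our weights are a variant of $B_h$ sequences, that is, sequences whose $h$-term sums are distinct, and we obtain them by a routine probabilistic argument. Such sequences are studied in, e.g.,~\cite{KT17}. They were used for nonadaptive SQGT in~\cite{EM16}, where they scale copies of a disjunct matrix in order to accommodate more subjects. No result from these papers is needed below.

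\section{Two-Round ASQGT}\label{sec:two}

Let
\[
k=\Big\lceil\frac{\log\tau}{8}\Big\rceil\quad\text{and}\quad q=2k-1 .
\]
Then $2^{8(k-1)}<\tau$. Together with $\tau\geq2$, this also gives $2^k\leq\tau$.

Each test of the first round will combine $q$ pools. The following lemma provides weights for which the outcome determines the number of defectives in every pool, as long as these numbers add up to less than $k$.

\begin{lemma}\label{lem:w}
There is a vector $\bw\in\NN^q$ such that for all distinct $\bx,\by\in\NN^q$ with $|\bx|<k$,
\[
\bw\cdot\bx<\tau-1\quad\text{and}\quad\bw\cdot\by\neq\bw\cdot\bx .
\]
\end{lemma}

\begin{IEEEproof}
Put $h=k-1$ and $u=2^{7h}$, and draw the entries of $\bw$ independently and uniformly from $\{u,\ldots,2u-1\}$. If $|\bx|\leq h$, then, as $h\leq2^{h-1}$,
\[
\bw\cdot\bx\leq h(2u-1)<2^{8h}\leq\tau-1 .
\]
If in addition $|\by|>2h$, then $\bw\cdot\by>2hu\geq\bw\cdot\bx$.

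This leaves the pairs $\bx\neq\by$ with $|\bx|\leq h$ and $|\by|\leq2h$. The number of vectors in $\NN^q$ with sum at most $r$ is $\binom{q+r}{q}\leq2^{q+r-1}=2^{2h+r}$, so there are fewer than $2^{3h}2^{4h}=u$ such pairs. Each satisfies $\bw\cdot\bx=\bw\cdot\by$ with probability at most $1/u$, as one sees by fixing all weights except one $w_j$ with $x_j\neq y_j$. Hence some $\bw$ avoids all of these equalities.
\end{IEEEproof}

Fix such a $\bw$. To a matrix $\bB\in\{0,1\}^{q\times n}$, whose rows we call \emph{pools}, we associate the single test
\[
a_i=\sum_{j=1}^{q}w_j\,\bB(j,i),\qquad i\in[n].
\]
If pool $j$ contains $x_j$ defectives, the outcome of this test is $s=\min\{\bw\cdot\bx,\tau-1\}$. We call the test \emph{light} if $|\bx|<k$.

To decode, look for a vector $\bz\in\NN^q$ with $|\bz|<k$ and $\bw\cdot\bz=s$. If the test is light, then $\bz=\bx$ qualifies. Conversely, if some $\bz$ qualifies, Lemma~\ref{lem:w} gives $s<\tau-1$, so that $\bw\cdot\bx=s=\bw\cdot\bz$, and therefore $\bx=\bz$. Thus the outcome tells us whether the test is light and, if it is, reveals $\bx$.

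We say that a light test \emph{clears} all members of the pools with $x_j=0$. A test that is not light clears nobody. In particular, no defective is ever cleared.

\begin{claim}\label{cl:one}
Let $I,J\subseteq[n]$ be disjoint, with $|I|\leq d$ and $|J|=12d$, and let $I$ be the set of defectives. If the entries of $\bB$ equal $1$ independently with probability $p=\frac{1}{12d}$, then the test clears no member of $J$ with probability less than $2^{-k/4}$.
\end{claim}

\begin{IEEEproof}
The sum $|\bx|$ counts the ones among at most $2kd$ entries of $\bB$. The test therefore fails to be light with probability at most
\[
\binom{2kd}{k}p^k\leq(2edp)^k=(e/6)^k .
\]
Now condition on the columns indexed by $I$, and suppose that the test is light. At least $q-(k-1)=k$ pools contain no defective. If no member of $J$ is cleared, then all entries in these rows and in the columns indexed by $J$ are zero. This has probability at most $(1-p)^{12dk}\leq e^{-k}$. Finally,
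\[
(e/6)^k+e^{-k}\leq(e/6+1/e)^k<(5/6)^k<2^{-k/4}.
\]
\end{IEEEproof}

Repeating the test gives a short list for all sets $I$ at once.

\begin{lemma}\label{lem:list}
There are $m=\lceil\frac{52}{k}\log N\rceil$ tests such that, for every set $I$ of at most $d$ defectives, the list $L$ of subjects cleared by none of the tests satisfies $I\subseteq L$ and $|L|<13d$.
\end{lemma}

\begin{IEEEproof}
Draw $m$ independent tests as in Claim~\ref{cl:one}. A set of size $12d$ is a union of twelve sets of size $d$, so there are at most $N^{13}$ pairs $(I,J)$ as in the claim. For each pair, the probability that no test clears a member of $J$ is less than $2^{-km/4}\leq N^{-13}$. By the union bound, there is a choice of tests for which this happens for no pair. For that choice, $|L\setminus I|<12d$ for every $I$. The inclusion $I\subseteq L$ holds because defectives are never cleared.
\end{IEEEproof}

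We can now state the main result.

\begin{theorem}\label{th:main}
For all integers $1\leq d\leq n$ and $\tau\geq2$, there is a two-round scheme for the noiseless saturation model that identifies every set of at most $d$ defectives among $n$ subjects using at most
\[
520\,\lceil\log_\tau N\rceil=\cO\Big(\Big\lceil\frac{d}{\log\tau}\log\frac{en}{d}\Big\rceil\Big)
\]
tests. This is at most $520$ times the counting bound.
\end{theorem}

\begin{IEEEproof}
In the first round, run the tests of Lemma~\ref{lem:list} and compute $L$. In the second round, split $L$ into at most $\lceil13d/k\rceil$ groups of size at most $k$. Test each group once, taking $1,2,4,\ldots$ units from its successive members. The number of defective units is at most $2^k-1\leq\tau-1$, so it is reported exactly, and its binary digits show which members are defective. Since $d\leq\log N$ by~\eqref{eq:N}, the total number of tests is at most
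\begin{equation}\label{eq:total}
m+\Big\lceil\frac{13d}{k}\Big\rceil\leq65\Big\lceil\frac{\log N}{k}\Big\rceil .
\end{equation}
It remains to use $k\geq\frac18\log\tau$ and the upper bound in~\eqref{eq:N}.
\end{IEEEproof}

Substituting $\log\tau=\gamma\log(4\gamma)$ yields the theorem of~\cite{CGM21}, improved by the factor $\log(4\gamma)=\Theta(\log\log\tau)$.

\begin{corollary}\label{cor:old}
If $\tau=(4\gamma)^\gamma$ and $1\leq d\leq n/2$, then two rounds and
\[
\cO\Big(\Big\lceil\frac{d}{\gamma\log(4\gamma)}\log\frac{n}{d}\Big\rceil\Big)
\]
tests suffice to identify up to $d$ defectives among $n$ subjects.
\end{corollary}

The ceiling and the separation of $d$ from $n$ are implicit in~\eqref{eq:old}. Every scheme needs at least one test, and for $d=n-1$ and fixed $\gamma$, the expression in~\eqref{eq:old} stays bounded while the counting bound grows with $n$. Nothing is lost through these conventions: Theorem~\ref{th:main} is optimal up to a constant factor for all parameters, so it implies~\eqref{eq:old} in every range where~\eqref{eq:old} is valid.

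\begin{remark}
If only~\eqref{eq:old} is wanted, Lemma~\ref{lem:w} can be replaced by explicit weights close to those of~\cite{CGM21}. For $\tau=(4\gamma)^\gamma$, take instead $k=\lceil\gamma/2\rceil$, $q=2k-1$, $b=2k$, and
\[
w_j=b^{q}+b^{j-1},\qquad j=1,\ldots,q .
\]
Then $2^k\leq b^{q+1}\leq(\gamma+1)^{\gamma+1}\leq\tau$. If $|\bx|<k$, we have $\bw\cdot\bx\leq(b-2)b^q<\tau-1$. If also $\bw\cdot\by=\bw\cdot\bx$, then $|\by|<b$, so both $\bx$ and $\by$ list the $q$ lowest base-$b$ digits of this number, and $\by=\bx$. The rest of the argument up to~\eqref{eq:total} is unchanged and gives at most $130\lceil\frac1\gamma\log N\rceil$ tests.
\end{remark}

\textbf{Open Problems.} Theorem~\ref{th:main} settles the order of the number of tests for two rounds in the noiseless saturation model. It does not address the following questions:
\begin{itemize}
\item Finding an explicit first round with the same order of tests;
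\item Determining the best constant factor, which we have not tried to optimize;
\item Obtaining matching bounds for a single round, or for arbitrary quantization thresholds.
\end{itemize}

\begin{thebibliography}{11}

\bibitem{D43}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Annals of Mathematical Statistics}, vol.~14, pp. 436--440, 1943.

\bibitem{DH00}
D.-Z. Du and F.~K. Hwang, \emph{Combinatorial Group Testing and its Applications}, 2nd~ed. World Scientific, 2000.

\bibitem{EM14}
A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~8, pp. 4614--4636, 2014.

\bibitem{EM16}
A.~Emad and O.~Milenkovic, ``Code construction and decoding algorithms for semi-quantitative group testing with nonuniform thresholds,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~4, pp. 1674--1687, 2016.

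\bibitem{acdc}
R.~Gabrys, S.~Pattabiraman, V.~Rana, J.~Ribeiro, M.~Cheraghchi, V.~Guruswami, and O.~Milenkovic, ``AC-DC: Amplification curve diagnostics for Covid-19 group testing,'' 2020, arXiv:2011.05223.

\bibitem{CGM21}
M.~Cheraghchi, R.~Gabrys, and O.~Milenkovic, ``Semiquantitative group testing in at most two rounds,'' 2021, arXiv:2102.04519.

\bibitem{BGV05}
A.~De~Bonis, L.~G\k{a}sieniec, and U.~Vaccaro, ``Optimal two-stage algorithms for group testing problems,'' \emph{SIAM Journal on Computing}, vol.~34, no.~5, pp. 1253--1270, 2005.

\bibitem{EGH07}
D.~Eppstein, M.~T. Goodrich, and D.~S. Hirschberg, ``Improved combinatorial group testing algorithms for real-world problem sizes,'' \emph{SIAM Journal on Computing}, vol.~36, no.~5, pp. 1360--1375, 2007.

\bibitem{C13}
M.~Cheraghchi, ``Noise-resilient group testing: Limitations and constructions,'' \emph{Discrete Applied Mathematics}, vol.~161, pp. 81--95, 2013.

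\bibitem{INR10}
P.~Indyk, H.~Q. Ngo, and A.~Rudra, ``Efficiently decodable non-adaptive group testing,'' in \emph{Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms}, 2010, pp. 1126--1142.

\bibitem{KT17}
M.~Kova\v{c}evi\'c and V.~Y.~F. Tan, ``Improved bounds on Sidon sets via lattice packings of simplices,'' 2016, arXiv:1610.01341.

\end{thebibliography}

\end{document}
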